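# A Sharp Sample Size for Jointly Convex Probabilistic Constraints with Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample approximation of an optimization problem with $n$ variables and a probabilistic constraint at risk level $\epsilon\le 1/10$. When the sample problem is solved at a risk level $\alpha<\epsilon$, the known feasibility guarantees call for at least of order $n\epsilon/(\epsilon-\alpha)^2$ scenarios. We show that fewer are needed when the objective is convex, the deterministic feasible region is compact and convex, the constraint is jointly convex in the decision and the random vector, and the random vector is normal. With a fixed rule for breaking ties, a sample of size
$$O\left(\frac{n\sqrt\epsilon}{(\epsilon-\alpha)^{3/2}}+\frac{\epsilon\log(2/\delta)}{(\epsilon-\alpha)^2}\right)$$
ensures with confidence $1-\delta$ that the optimal solution of the sample problem, if there is one, is feasible. The constant is universal, and no smoothness, growth, or nondegeneracy condition is imposed. The estimate is sharp when $(\epsilon-\alpha)/\epsilon$ and $\delta$ are small. It fails for log-concave distributions and for integer variables. For a model with many equally weighted random right-hand sides, we also find the exact constant in the excess risk in an iterated limit.

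**Key words.** probabilistic constraints, chance constraints, sample approximation, Ehrhard's inequality, cube root asymptotics

**AMS subject classification.** 90C15

## 1. Introduction

A probabilistically constrained program has the form
$$(\mathrm P_\epsilon)\qquad z^*_\epsilon=\min\{f(x):x\in X,\ \Pr\{G(x,\xi)\le \mathbf 0\}\ge 1-\epsilon\},$$
where $X\subset\mathbf R^n$ and $\xi$ is a random vector in $\mathbf R^d$. Luedtke and Ahmed [15] analyzed the approximation in which $N$ scenarios are drawn and the optimizer may violate any fraction $\alpha$ of them. They showed that $\alpha>\epsilon$ leads to lower bounds on $z_\epsilon^*$ and that, under several sets of assumptions, $\alpha<\epsilon$ leads to feasible solutions.

Their experiments contain an effect whose size their theory does not determine. On a transportation problem with 50 jointly normal demands and $\epsilon=0.05$, they had to reduce $\alpha$ to between $0.030$ and $0.036$ to obtain feasible solutions, even with thousands of scenarios. The optimizer selects the scenarios to violate, so the true risk of its solution exceeds $\alpha$. We ask how large this excess is for the class to which their instance belongs: convex programs in which $\xi$ is normal and $G$ is jointly convex in $(x,\xi)$. This is the classical setting in which $(\mathrm P_\epsilon)$ is a convex program [19].

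All of the general estimates suggest an excess of order $\sqrt{n/N}$. The sample sizes in [15] are proportional to a dimension divided by $(\epsilon-\alpha)^2$. Bounds from statistical learning [1] have the same form, with the Vapnik–Chervonenkis (VC) dimension. For convex programs, the discarding bounds of Campi and Garatti [7] and Calafiore [4] give $n\epsilon/(\epsilon-\alpha)^2$ up to a logarithmic factor; see [5] for a recent distribution-free treatment of optimal discarding. Smaller samples suffice for special removal rules [20], but these rules do not solve the sample approximation problem.

We show that for $\epsilon\le 1/10$ and compact $X$, the sample size
$$N\ge C\left(\frac{n\sqrt\epsilon}{(\epsilon-\alpha)^{3/2}}+\frac{\epsilon}{(\epsilon-\alpha)^2}\log\frac2\delta\right)\tag{1}$$
suffices throughout this class, where $C$ is universal. Thus the dimension contributes $\epsilon^{1/3}(n/N)^{2/3}$ to the excess risk, and the term of order $N^{-1/2}$ does not depend on $n$. When $(\epsilon-\alpha)/\epsilon$ and $\delta$ are small, both terms of (1) are necessary, already for independent right-hand sides. If the normal distribution is replaced by a uniform one, or if binary variables are allowed, then order $n\epsilon/(\epsilon-\alpha)^2$ scenarios may be required. Hence no distribution-free argument can yield (1).

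The exponent $2/3$ is familiar in statistics. It appears in the cube root asymptotics of Kim and Pollard [13] and in Polonik's work on minimum volume sets [18]. It also appears in classification, under the margin condition of Mammen and Tsybakov [16] together with a bound on VC dimension or entropy [17]. We use the localization technique of this literature. In stochastic programming, Henrion and Römisch [10] obtained stability of solutions from a strong concavity assumption. In these works the curvature is a hypothesis, and its constants enter the result. Our contribution is to show that in the present class the required curvature and entropy bounds always hold, with universal constants. Both follow from Ehrhard's inequality applied to unions and intersections of constraint sets. No assumption on VC dimension is needed.

Section 2 proves (1), establishes its sharpness, and draws a consequence for lower bounds. It ends with a limit theorem in which the excess risk is $1.328\ldots\times\alpha^{1/3}(m/N)^{2/3}$ for $m$ right-hand sides. Section 3 compares this formula with the experiments of [15], and section 4 discusses limitations.

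## 2. Analysis of sample approximation

Unless stated otherwise, we make the following assumption.

*Assumption 1.* The set $X$ is nonempty, compact, and convex, and $f:X\to\mathbf R$ is convex and lower semicontinuous. The set $\{(x,\xi)\in X\times\mathbf R^d:G(x,\xi)\le\mathbf 0\}$ is closed and convex. The vector $\xi$ is normal, with any mean and covariance matrix.

After an affine substitution we may take $\xi$ to be standard normal. The assumption covers $G(x,\xi)=T(\xi)-g(x)$ with $T$ convex and $g$ concave and continuous. In particular, it covers correlated normal or lognormal right-hand sides. It also covers the two-stage model of [15] with affine data. As in [15], we take for granted the measurability of the events and selections that occur.

Let $\xi^1,\dots,\xi^N$ be an independent sample. For $x,y\in X$ put $K_x=\{\xi:G(x,\xi)\le\mathbf 0\}$ and
$$R(x)=\Pr\{\xi\notin K_x\},\qquad R_N(x)=\frac1N\sum_{i=1}^N\mathbb I(\xi^i\notin K_x),\qquad D(x,y)=\Pr\{\xi\in K_x\triangle K_y\}.$$
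The risk $R$ is lower semicontinuous by Fatou's lemma, so $X_\epsilon=\{x\in X:R(x)\le\epsilon\}$ is compact. The sample approximation problem is
$$(\mathrm P^N_\alpha)\qquad \hat z^N_\alpha=\min\{f(x):x\in X,\ R_N(x)\le\alpha\}.$$
An infeasible problem has value $+\infty$.

Ties are broken by the Euclidean norm. We write $x\prec y$ if $(f(x),\|x\|)$ is lexicographically smaller than $(f(y),\|y\|)$, and $x\preceq y$ if it is smaller or equal. The sets $\{x:x\prec y\}$ and $\{x:x\preceq y\}$ are convex. Every nonempty compact subset of $X$ has a minimal element, and this element is unique if the subset is convex. When $(\mathrm P^N_\alpha)$ is feasible, $\hat x$ denotes a minimal element of its feasible region.

Following [15], let $\rho(\alpha,\epsilon,N)$ be the probability that a binomial variable with parameters $N$ and $\epsilon$ is at most $\alpha N$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The letters $C$ and $C_0$ denote universal constants.

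### 2.1. Curvature of the risk

We begin with the only property of the normal distribution that is needed for (1).

**Theorem 1** (Ehrhard's inequality [9, 2]). *Let $t\in(0,1)$, and let $A,B,M$ be Borel sets of positive probability with $(1-t)A+tB\subseteq M$. Then*
$$\Phi^{-1}(\Pr\{\xi\in M\})\ge(1-t)\Phi^{-1}(\Pr\{\xi\in A\})+t\,\Phi^{-1}(\Pr\{\xi\in B\}).$$

The second derivative of $\bar\Phi^{1/2}$ at $s$ has the sign of $2s\bar\Phi(s)-\varphi(s)$. For $s>0$ the ratio
$$s\bar\Phi(s)/\varphi(s)=\int_0^\infty e^{-v-v^2/(2s^2)}\,dv$$
is increasing, and it exceeds $0.52$ at $s=2/3$. Hence $\bar\Phi^{1/2}$ is convex on $[2/3,\infty)$. Write $\nu(A)=\Pr\{\xi\notin A\}$. Since $\bar\Phi(2/3)>1/4$, Theorem 1 shows that if $\nu(A),\nu(B)\le1/4$, then
$$\nu(M)\le\Big((1-t)\sqrt{\nu(A)}+t\sqrt{\nu(B)}\Big)^2\le(1-t)\nu(A)+t\nu(B).\tag{2}$$

Joint convexity gives $(1-t)K_x+tK_y\subseteq K_{(1-t)x+ty}$. Thus $X_{1/4}$ is convex and $R$ is convex on it. Other choices of $A$ and $B$ give more.

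**Lemma 2.** *Let $x,y\in X_{1/8}$. Then*
$$D(x,y)^2\le 8\big(R(x)+R(y)\big)\left[\frac{R(x)+R(y)}2-R\Big(\frac{x+y}2\Big)\right].\tag{3}$$
*Moreover, for $t\in(0,1)$ and $z=(1-t)x+ty$,*
$$(1-t)\Pr\{\xi\in K_x\setminus K_z\}\le t\,D(y,z).\tag{4}$$

*Proof.* We have
$$\tfrac12(K_x\cup K_y)+\tfrac12(K_x\cap K_y)\subseteq K_{(x+y)/2}.$$
Let $u=\nu(K_x\cup K_y)$ and $v=\nu(K_x\cap K_y)$. Then $u+v=R(x)+R(y)\le1/4$ and $v-u=D(x,y)$. By (2), the bracket in (3) is at least
$$\frac{u+v}2-\frac{(\sqrt u+\sqrt v)^2}4=\frac{(\sqrt v-\sqrt u)^2}4.$$
Now (3) follows from $(v-u)^2\le2(u+v)(\sqrt v-\sqrt u)^2$.

Next, joint convexity and the convexity of $K_z$ give $(1-t)(K_x\cup K_z)+t(K_y\cap K_z)\subseteq K_z$. Since $R(y)+R(z)\le1/4$, (2) yields
$$R(z)\le(1-t)\big(R(z)-\Pr\{\xi\in K_x\setminus K_z\}\big)+t\big(R(z)+\Pr\{\xi\in K_z\setminus K_y\}\big),$$
which implies (4). ∎

By (3), if two decisions fail on different scenarios, then their midpoint is safer than they are on average, by a definite amount. The nearly safest decisions in a convex set must therefore fail on nearly the same scenarios. The next lemma makes this quantitative. A *$\sigma$-net* of $S$ is a set $Z\subseteq S$ such that each $x\in S$ has some $z\in Z$ with $D(x,z)\le\sigma$.

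**Lemma 3.** *Let $x_0$ minimize $R$ over a convex set $Q\subseteq X$. Let $R(x_0)\le b\le1/8$ and $r>0$, and put*
$$S=\{x\in Q:R(x)\le\min\{b,R(x_0)+r\}\},\qquad\Delta=4\sqrt{br}.$$
*Then $D(x,y)\le\Delta$ for all $x,y\in S$. For each $\sigma\in[2r,\Delta]$, the set $S$ has a $\sigma$-net with at most $(32\Delta/\sigma)^n$ elements.*

*Proof.* The set $S$ is convex, and the bracket in (3) is at most $r$ for $x,y\in S$. This proves the first claim.

For the second, we may assume that $S$ has dimension $n'\ge1$, and we measure volume in its affine hull. Fubini's theorem gives
$$\int_S\operatorname{vol}(S\cap(2c-S))\,dc=2^{-n'}\operatorname{vol}(S)^2.$$
Hence, as in [22], there is a $c\in S$ for which the symmetric convex set $E=(S-c)\cap(c-S)$ has volume at least $2^{-n'}\operatorname{vol}(S)$.

Let $t=\sigma/(8\Delta)$. Choose a maximal set $Z\subseteq(1-t)S+tc$ in which no two distinct points differ by an element of $tE$. The sets $z+(t/2)E$, $z\in Z$, are disjoint and lie in $S$, so $|Z|\le(4/t)^n$. By maximality, each $x\in S$ has a $z\in Z$ of the form $z=(1-t)x+ty$ with $y\in c+E\subseteq S$. By (4),
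$$D(x,z)=2\Pr\{\xi\in K_x\setminus K_z\}+R(x)-R(z)\le4t\Delta+r\le\sigma.\qquad∎$$

### 2.2. Basic solutions

Let $W(x)=R(x)-R_N(x)$. Chernoff's method, with $e^u\le1+u+u^2$ for $|u|\le1$, shows that for fixed $x,y$ with $D(x,y)\le\sigma$,
$$\Pr\{W(x)-W(y)>a\}\le\exp\{-Na^2/(4\sigma)\},\qquad0<a\le2\sigma.\tag{5}$$
This controls $W$ on the nets of Lemma 3. That lemma gives no nets at scales below $2r$, so to pass from a net to $\hat x$ we use the fact that $\hat x$ is determined by few scenarios.

For $I\subseteq\{1,\dots,N\}$, let $x(I)$ be the minimal element of $\{x\in X:\xi^i\in K_x,\ i\in I\}$ when this set is nonempty. We call these points *basic solutions*. The point $\hat x$ is basic, with $I$ the set of scenarios that it satisfies.

As in [6], every $x(I)$ equals $x(B)$ for some $B\subseteq I$ with $|B|\le n$. Indeed, the convex sets $\{x\in X:x\prec x(I)\}$ and $\{x\in X:\xi^i\in K_x\}$, $i\in I$, have empty intersection. By Helly's theorem so do at most $n+1$ of them, and the first set must be among these.

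The following lemma is an exponential form of the subsampling argument of Clarkson and Shor [8].

**Lemma 4.** *Let $h:X\times\mathbf R^d\to[-1,1]$ be measurable, and let $k\ge0$, $\lambda\in(0,1/2]$, and $\delta\in(0,1)$. Put $H=n(4+\log(1+k/n))+\log(1/\delta)$. With probability at least $1-\delta$, every basic solution $x$ that violates at most $k$ scenarios satisfies*
$$\frac1N\sum_{i=1}^Nh(x,\xi^i)-\mathbb E_\xi h(x,\xi)\le\lambda\,\mathbb E_\xi h(x,\xi)^2+\frac{2H}{\lambda N}.$$

*Proof.* Let $\ell(x,\xi)=e^{\lambda h(x,\xi)}/\mathbb E_\xi e^{\lambda h(x,\xi)}\in[1/e,e]$ and $p=n/(2n+2k)$. Define
$$\Theta=\sum_Tp^{|T|}\prod_{i\notin T}(1-p)\,\ell(x(T),\xi^i),$$
where the sum is over all $T$ for which $x(T)$ exists. The scenarios outside $T$ are independent of those in $T$, so $\mathbb E\Theta\le\sum_Tp^{|T|}(1-p)^{N-|T|}\le1$. Thus $\Theta\le1/\delta$ with probability at least $1-\delta$.

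Let $x=x(B)$, with $|B|\le n$, violate at most $k$ scenarios. Let $I$ be the set of scenarios that it satisfies, and put $\ell_i=\ell(x,\xi^i)$. Whenever $B\subseteq T\subseteq I$ we have $x(T)=x$. Summing over these $T$ only gives
$$\Theta\ge p^{|B|}\prod_{i\in I\setminus B}\big(p+(1-p)\ell_i\big)\prod_{i\notin I}(1-p)\ell_i\ge(p/e)^ne^{-3pk}\prod_{i=1}^N\ell_i^{1-p}.$$
For the three kinds of factors we used, respectively,
$$p\ge(p/e)\ell_i^{1-p},\qquad p+(1-p)\ell_i\ge\ell_i^{1-p},\qquad(1-p)\ell_i\ge e^{-3p}\ell_i^{1-p}.$$
If $\Theta\le1/\delta$, it follows that
$$(1-p)\sum_i\log\ell_i\le n\log(e/p)+3pk+\log(1/\delta)\le H.$$
The claim follows because $p\le1/2$ and $\log\mathbb E_\xi e^{\lambda h}\le\lambda\mathbb E_\xi h+\lambda^2\mathbb E_\xi h^2$. ∎

We now combine Lemmas 3 and 4 by chaining.

**Lemma 5.** *Let $0<\eta\le\epsilon\le1/10$, $b=5\epsilon/4$, and $\delta\in(0,1)$. Let $x_0$ minimize $R$ over a convex Borel set $Q\subseteq X$. Suppose that $N\ge C_0\sqrt\epsilon\,\eta^{-3/2}(n+\log(1/\delta))$. Then, with probability at least $1-\delta$, every basic solution $x\in Q$ with $R_N(x)\le\epsilon$ satisfies*
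$$R(x)\le b\qquad\text{and}\qquad R_N(x)-R_N(x_0)\ge\tfrac12\big(R(x)-R(x_0)\big)-\eta.\tag{6}$$

*Proof.* We first control $W$ on nets; this step is omitted if $R(x_0)>b$. Consider each integer $s\ge0$ with $r=2^s\eta\le2b$. Let $S_s$ and $\Delta$ be as in Lemma 3, and note that $\Delta\ge2r$. Put $\sigma_j=2^{-j}\Delta$, and let $J$ be the largest index with $\sigma_J\ge2r$, so that $\sigma_J<4r$. For $0\le j\le J$ choose a $\sigma_j$-net $Z_{s,j}$ of $S_s$, with $Z_{s,0}=\{x_0\}$ and $|Z_{s,j}|\le2^{(j+5)n}$.

For $j\ge1$, link each $z\in Z_{s,j}$ to a point $z'\in Z_{s,j-1}$ with $D(z,z')\le2\sigma_j$. Let $a_j=2^{-j/4}r/48$. Then $\sum_{j\ge1}a_j\le r/8$ and
$$\frac{a_j^2}{8\sigma_j}\ge10^{-5}\,2^{(j+3s)/2}\,\frac{\eta^{3/2}}{\sqrt\epsilon}.$$
By (5), the probability that $W(z)-W(z')>a_j$ for some link is at most
$$\sum_{s\ge0}\sum_{j\ge1}2^{(j+5)n}\exp\big\{-10^{-5}C_0\,2^{(j+3s)/2}(n+\log(1/\delta))\big\},$$
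which is at most $\delta/2$ if $C_0$ is large. Outside this event, $W(z)-W(x_0)\le r/8$ for every $s$ and every $z\in Z_{s,J}$.

For $x\in Q$ with $R(x)\le b$, take the least $s\ge0$ with $R(x)-R(x_0)\le2^s\eta$, and write $r(x)=2^s\eta$. Then
$$\eta\le r(x)\le\max\{\eta,\,2(R(x)-R(x_0))\}\le2b.$$
Let $\pi(x)$ be a nearest point to $x$ in $Z_{s,J}$, and set $h(x,\xi)=\mathbb I(\xi\in K_x)-\mathbb I(\xi\in K_{\pi(x)})$. For all other $x\in X$ set $h(x,\xi)=\mathbb I(\xi\in K_x)-1$.

Apply Lemma 4 with $k=\epsilon N$, $\lambda=1/64$, and $\delta/2$ in place of $\delta$. The number $y=\epsilon N/n$ is at least $C_0(\epsilon/\eta)^{3/2}$, and $4+\log(1+y)\le7y^{1/3}$ for $y\ge1$. Therefore
$$H/N\le7\epsilon y^{-2/3}+\eta/C_0\le8C_0^{-2/3}\eta,$$
and so $2H/(\lambda N)\le\eta/16$ if $C_0$ is large.

Suppose that the bound on the nets and the conclusion of Lemma 4 both hold. Let $x\in Q$ be basic with $R_N(x)\le\epsilon$. If $R(x)>b$, Lemma 4 gives $R(x)-\epsilon\le R(x)/64+\epsilon/16$, which is impossible. Hence $R(x)\le b$, and Lemma 4 gives $W(x)-W(\pi(x))\le4r(x)/64+\eta/16$. Adding the bound for $\pi(x)$, we obtain
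$$W(x)-W(x_0)\le r(x)/4\le\eta+\tfrac12(R(x)-R(x_0)),$$
which is (6). ∎

### 2.3. Feasible solutions

We apply Lemma 5 to the sublevel sets of the objective.

**Theorem 6.** *Suppose that Assumption 1 holds. Let $0\le\alpha\le\epsilon\le1/10$, $\eta\in(0,\epsilon]$, $\delta\in(0,1)$, and*
$$N\ge\frac{C\sqrt\epsilon}{\eta^{3/2}}\Big(n+\log\frac{\epsilon}{\eta\delta}\Big).\tag{7}$$

(i) *With probability at least $1-\delta$, if $\hat x$ exists, then every $x\in X$ with $f(x)<f(\hat x)$ has $R(x)\ge R(\hat x)-\eta$.*

(ii) $\Pr\{\hat x\text{ exists and }\hat x\notin X_\epsilon\}\le\rho(\alpha+\eta,\epsilon-\eta,N)+\delta$.

*Proof.* Put $\tau=\eta/6$, $b=5\epsilon/4$, and $\beta_0=\min_XR$. If $\beta_0>b$, then Lemma 5 with $Q=X$ shows that $\hat x$ exists with probability at most $\delta$, and we are done.

Otherwise let $\beta_l=\beta_0+l\tau$ for $l=0,\dots,L$, where $L$ is the largest index with $\beta_L\le b$. Then $L+1\le9\epsilon/\eta$. Let $x_l$ be the unique minimal element of $X_{\beta_l}$. Define the decreasing family of convex sets
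$$Q_0=X,\qquad Q_l=\{x\in X:x\preceq x_l\}\quad(l\ge1).$$
Every point $x\preceq x_l$ other than $x_l$ has risk greater than $\beta_l$. It follows that $x_l$ minimizes $R$ over $Q_l$ for each $l$. We also have the following fact.

(F) If some $x\preceq x_l$ with $x\ne x_l$ has $R(x)\le b$, then $R(x_l)=\beta_l$.

Indeed, $\beta_l<R((1-t)x_l+tx)\le(1-t)R(x_l)+tR(x)$ for $t\in(0,1)$, and we let $t\to0$.

For $l<L$ we have $x_{l+1}\preceq x_l$. By (F), either $x_{l+1}=x_l$ or $R(x_l)=\beta_l$. In both cases $R(x_{l+1})\le R(x_l)+\tau$, so Lemma 3 gives $D(x_l,x_{l+1})\le4\sqrt{b\tau}$. By (5),
$$R_N(x_{l+1})\le R_N(x_l)+2\tau\tag{8}$$
except with probability $\exp\{-N\tau^{3/2}/(16\sqrt b)\}$.

Let $\mathcal E$ be the event that (8) holds for all $l<L$ and that the conclusion of Lemma 5, with $\tau$ in place of $\eta$, holds for all pairs $(Q_l,x_l)$. By (7), each of these statements fails with probability at most $\delta/(2L+2)$. Hence $\Pr(\mathcal E)\ge1-\delta$.

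Suppose that $\mathcal E$ occurs and $\hat x$ exists. Then $R(\hat x)\le b$. Let $l$ be the largest index with $\hat x\in Q_l$. We claim that $R(\hat x)\le\beta_l+\eta$. For $l=L$ this follows from $b<\beta_L+\tau$. For $l<L$ we have $x_{l+1}\prec\hat x$, and so $R_N(x_{l+1})>\alpha\ge R_N(\hat x)$. Then (6) and (8) give
$$\tfrac12\big(R(\hat x)-R(x_l)\big)\le R_N(\hat x)-R_N(x_l)+\tau\le3\tau,$$
which proves the claim. Every $x$ with $f(x)<f(\hat x)$ has $R(x)\ge\beta_l$, and (i) follows.

For (ii), let $j$ be the least index with $\beta_j>\epsilon-\eta$. This index exists and does not depend on the sample. Suppose that $\mathcal E$ occurs and $R(\hat x)>\epsilon$. The claim gives $l\ge j$, so $\hat x\in Q_j$. We then have $R(x_j)>\epsilon-\eta$: this is clear if $j=0$ or $\hat x=x_j$, and otherwise it follows from (F). By (6), we also have $R_N(x_j)\le R_N(\hat x)+\tau\le\alpha+\eta$. A fixed point of risk greater than $\epsilon-\eta$ has empirical risk at most $\alpha+\eta$ with probability at most $\rho(\alpha+\eta,\epsilon-\eta,N)$. ∎

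Part (i) places $\hat x$ within $\eta$ of the efficient frontier between cost and risk. Part (ii) says that, up to a shift of $\eta$, optimizing over $X$ is no more likely to mislead than testing one decision chosen in advance.

**Corollary 7.** *Suppose that Assumption 1 holds, $0\le\alpha<\epsilon\le1/10$, $\delta\in(0,1)$, and $N$ satisfies (1). Then, with probability at least $1-\delta$, either $(\mathrm P^N_\alpha)$ is infeasible or $\hat x\in X_\epsilon$.*

*Proof.* Put $\gamma=\epsilon-\alpha$, and apply Theorem 6 with $\eta=\gamma/4$ and $\delta/2$ in place of $\delta$. Condition (7) follows from (1) because $\log(\epsilon/\gamma)\le\sqrt{\epsilon/\gamma}$. The Chernoff bound for the lower tail of a binomial variable gives
$$\rho(\alpha+\eta,\epsilon-\eta,N)\le\exp\{-N\gamma^2/(8\epsilon)\}\le\delta/2.\qquad∎$$

When $G(x,\xi)=T(\xi)-g(x)$ has $m$ rows, $n$ can be replaced by $m$. To see this, minimize $\tilde f(y)=\min\{f(x):x\in X,\ g(x)\ge y\}$ over the set of $y$ for which $\tilde f(y)$ is finite and $y_j\ge\min_Xg_j$ for all $j$, with the random constraint $T(\xi)\le y$. This problem satisfies Assumption 1. If $\hat y$ is its sample solution, then any $x$ attaining $\tilde f(\hat y)$ is optimal for $(\mathrm P_\alpha^N)$ and has risk no larger than that of $\hat y$.

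### 2.4. Necessary sample sizes

Our examples offer the optimizer many independent choices between two options of equal cost and equal risk.

**Lemma 8.** *Let $\xi$ consist of $p$ independent blocks, with any distributions. For each $j$, let $A_j^+$ and $A_j^-$ be events determined by block $j$, each of probability $q$, whose symmetric difference has probability $w$. Assume that $q^p\ge1/2$. Let $V$ be the minimum, over all sign vectors $s$, of the number of scenarios outside $\bigcap_jA_j^{s_j}$. Then*
$$\frac{\mathbb EV}N\le1-q^p-\frac18\min\big\{pw,\ p\sqrt{w/N}\big\},\qquad\operatorname{Var}V\le N(1-q^p).$$

*Proof.* Choose the signs in order, each time keeping as many scenarios as possible. Let $N_j$ be the number of scenarios left after step $j$, with $N_0=N$. Condition on the earlier blocks. The difference $U$ between the two counts at step $j$ is a sum of $N_{j-1}$ independent symmetric variables with values in $\{0,\pm1\}$. With $v=N_{j-1}w$, we have $\mathbb EU^2=v$ and $\mathbb EU^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|U|\ge v/\sqrt{1+3v}$.

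The larger count equals the average of the two counts plus $|U|/2$. Therefore
$$\mathbb EN_p\ge N\Big(q+\frac{w}{2\sqrt{1+3Nw}}\Big)^p\ge Nq^p\Big(1+\frac{pw}{2\sqrt{1+3Nw}}\Big).$$
The first claim follows from $V\le N-N_p$ and $\sqrt{1+3Nw}\le2\max\{1,\sqrt{Nw}\}$.

Resampling one scenario increases $V$ by at most one. It does so only if the new scenario lies outside the intersection that was optimal before, which has probability $1-q^p$. The Efron–Stein inequality [3, Theorem 3.1] now gives the second claim. ∎

Let $n=2p$, let $\xi$ be standard normal in $\mathbf R^n$, and define $t$ by $\Phi(t)^n=1-\epsilon$. Consider the problem
$$\min\Big\{\sum_jx_j:x\in[0,2t]^n,\ \Pr\{\xi\le x\}\ge1-\epsilon\Big\}.\tag{9}$$
It satisfies Assumption 1. Since $\log\Phi$ is concave, $(t,\dots,t)$ is optimal and $z^*_\epsilon=nt$. Note that $\hat z^N_\alpha<z_\epsilon^*$ implies that *every* optimal solution of the sample problem is infeasible for $(\mathrm P_\epsilon)$.

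**Theorem 9.** *Let $c=144^{-2}$, $\epsilon\le1/10$, and $0<\gamma=\epsilon-\alpha\le c\epsilon$. If $N\le cn\sqrt\epsilon/\gamma^{3/2}$, then for problem (9),*
$$\Pr\{\hat z^N_\alpha<z^*_\epsilon\}\ge1-\frac{2\epsilon}{\gamma^2N}.$$

*Proof.* Let $\omega=\bar\Phi(t)\in[\epsilon/n,2\epsilon/n]$. We have $t>1$, so the standard bounds on Mills' ratio give $t\omega\le\varphi(t)\le2t\omega$. Put $\theta=\sqrt{\gamma/\epsilon}$ and $h=\theta/t$, and let
$$A_j^\pm=\{\xi_{2j-1}\le t\pm h,\ \xi_{2j}\le t\mp h\}.$$
Every sign vector corresponds to a point of $X$ of cost $nt$.

Let $a_\pm=|\Phi(t\pm h)-\Phi(t)|$. Integrating $\varphi(t\pm s)=\varphi(t)e^{\mp ts-s^2/2}$ over $s\in[0,h]$ gives
$$a_+\le2\theta\omega,\qquad\theta\omega\le a_-\le6\theta\omega,\qquad0\le a_--a_+\le5\theta^2\omega.$$
Hence $q=(\Phi(t)+a_+)(\Phi(t)-a_-)\ge\Phi(t)^2-7\theta^2\omega$, and so $q^p\ge1-\epsilon-7\gamma$. Also, $w=2\Phi(t-h)(a_++a_-)\ge\theta\epsilon/n$. The hypotheses on $\gamma$ and $N$ then give
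$$\tfrac18\min\{pw,p\sqrt{w/N}\}\ge\tfrac1{16}\min\{\theta\epsilon,\sqrt{n\theta\epsilon/N}\}\ge9\gamma.$$

By Lemma 8, $\mathbb EV\le(\alpha-\gamma)N$ and $\operatorname{Var}V\le2\epsilon N$. Chebyshev's inequality shows that $V\le\alpha N$ with the stated probability. In that case a point of cost $nt$ is feasible for $(\mathrm P^N_\alpha)$. Almost surely no scenario lies on the boundary of its constraint set, so the cost can be reduced slightly. ∎

The second term of (1) is also necessary. Applying the last step of the proof to $(t,\dots,t)$ gives $\Pr\{\hat z_\alpha^N<z_\epsilon^*\}\ge\rho(\alpha,\epsilon,N)$ for every $N$. Klein and Young [14] show that
$$\rho((1-u)\epsilon,\epsilon,N)\ge e^{-9u^2\epsilon N}\qquad\text{if }u,\epsilon\in(0,1/2]\text{ and }u^2\epsilon N\ge3.$$
We use this with $u=\gamma/\epsilon$. If $u^2\epsilon N<3$ and $\epsilon N\ge12$, we first increase $u$ to $\sqrt{3/(\epsilon N)}$. If $\epsilon N<12$, we use $\rho\ge(1-\epsilon)^N\ge e^{-24}$ instead. In all cases,
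$$\rho(\alpha,\epsilon,N)\ge\exp\{-9\max(3,\gamma^2N/\epsilon)\}.$$

Thus a failure probability of at most $\delta<e^{-27}$ forces $\gamma^2N/\epsilon\ge\frac19\log(1/\delta)>3$. Theorem 9 then forces $N>cn\sqrt\epsilon/\gamma^{3/2}$ as well. We conclude that *(1) is optimal up to its constant* whenever $n\ge2$, $\epsilon-\alpha\le c\epsilon$, and $\delta<e^{-27}$. For odd $n$, add an unused variable to (9).

It is natural to expect that log-concavity, which is enough to make $(\mathrm P_\epsilon)$ convex, would also be enough for (1). The next result shows that it is not, and that convexity of $X$ is needed too. Consider the following problem with $n=p+1$ variables, in which $\ell$ ranges over a sufficiently large compact interval:
$$\min\{\ell:y\in Y,\ \Pr\{\|\xi-y\|_\infty\le\ell\}\ge1-\epsilon\}.\tag{10}$$

**Theorem 10.** *Suppose that either* (a) *$\xi$ is uniform on $Y=[-1,1]^p$, or* (b) *$\xi$ is standard normal and $Y=\{-1,1\}^p$. Let $\epsilon\le1/10$, $0<\gamma=\epsilon-\alpha\le\epsilon/16$, and $N\le p\epsilon/(256\gamma^2)$. Then for problem (10),*
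$$\Pr\{\hat z_\alpha^N<z_\epsilon^*\}\ge1-\frac{\epsilon}{\gamma^2N}.$$

*Proof.* Let $q=(1-\epsilon)^{1/p}$, so that $1-q\ge\epsilon/p$. We use the events $\{|\xi_j-y_j|\le z_\epsilon^*\}$ for two values of $y_j$.

In case (a), $z^*_\epsilon=q$, and the values $y_j=\pm(1-q)$ give $w=2(1-q)$. In case (b), $\ell=z_\epsilon^*\ge1$ solves $\bar\Phi(\ell-1)+\bar\Phi(\ell+1)=1-q$. The values $y_j=\pm1$ give $w=2(\bar\Phi(\ell-1)-\bar\Phi(\ell+1))$. This is at least $1-q$ because $\bar\Phi(\ell+1)\le e^{-2}\bar\Phi(\ell-1)$.

In both cases $pw\ge\epsilon$, so Lemma 8 yields $\mathbb EV\le(\epsilon-2\gamma)N$ and $\operatorname{Var}V\le\epsilon N$. We conclude as in Theorem 9. ∎

### 2.5. Lower bounds

Luedtke and Ahmed obtain lower bounds from order statistics of independent copies of $\hat z^N_\epsilon$. Their procedure rests on the estimate $\Pr\{\hat z_\epsilon^N\le z_\epsilon^*\}\ge\rho(\epsilon,\epsilon,N)\approx1/2$ [15, Lemma 1]. We can now determine the sample size beyond which $z_\epsilon^*$ is always an approximate median of $\hat z^N_\epsilon$.

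**Corollary 11.** *Consider a sequence of instances with $\epsilon\le1/10$ and $\epsilon N\to\infty$. If Assumption 1 holds and $\epsilon N/n^4\to\infty$, then $\limsup\Pr\{\hat z^N_\epsilon<z^*_\epsilon\}\le1/2$. If $\epsilon N/n^4\to0$, then for problem (9) this probability tends to one.*

*Proof.* With $\eta=\theta\sqrt{\epsilon/N}$ and $\delta=\theta$, condition (7) reads
$$\theta^{3/2}(\epsilon N)^{1/4}\ge C\big(n+\log(\sqrt{\epsilon N}/\theta^2)\big).$$
In the first case this eventually holds if $\theta\to0$ slowly enough. The central limit theorem gives $\rho(\epsilon+\eta,\epsilon-\eta,N)\to1/2$, and Theorem 6(ii) applies.

In the second case, use $\hat z^N_\epsilon\le\hat z^N_{\epsilon-\gamma}$ and Theorem 9 with $\gamma=\min\{c\epsilon,\epsilon^{1/3}(cn/N)^{2/3}\}$. For this choice $\gamma^2N/\epsilon\to\infty$. ∎

### 2.6. Random right-hand side

The constants above are far from optimal. In the following model the true constant can be found in a limit. Let $\xi$ be normal in $\mathbf R^m$, with nonsingular covariance matrix and standard deviations $\sigma_j$. Take
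$$X=\mathbf R^m,\qquad G(x,\xi)=\xi-x,\qquad f(x)=\sum_jx_j/\sigma_j.$$
Compactness of $X$ is not needed in this subsection. Let $B$ be a two-sided standard Brownian motion, and put
$$\mu=\mathbb E\max_t\,(B(t)-t^2/2)=0.99619\ldots;$$
the numerical value is from [12].

**Theorem 12.** *Fix $m$ and an integer $k$, and let $\alpha=k/N$. As $N\to\infty$, $NR(\hat x)$ converges in distribution to a variable $\Lambda_{m,k}$ whose law does not depend on the mean or covariance of $\xi$. If then $m\to\infty$, $k/m\to\infty$, and $k/m^4\to0$, we have*
$$\frac{\Lambda_{m,k}-k}{m^{2/3}k^{1/3}}\to\frac{4\mu}3=1.328\ldots\qquad\text{in probability.}$$

*Proof.* *The Poisson limit.* Standardize the marginals, and put $U_j^i=N\bar\Phi(\xi_j^i)$. Distinct coordinates have asymptotically independent tails [21]: for $j\ne j'$ and fixed $T$,
$$\Pr\{U^i_j\le T,\ U^i_{j'}\le T\}=o(1/N).$$
Hence the $m$ point sets $\{U^i_j\}_i$ converge to independent Poisson processes of unit rate. Moreover, with probability tending to one, the $k+1$ smallest points of the different rows come from distinct scenarios. On this event, $\hat x_j$ is the $(k_j+1)$st largest observation in row $j$, where $(k_j)$ is the cheapest of the finitely many allocations with $\sum_jk_j=k$.

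With $b_N=\bar\Phi^{-1}(1/N)$, we have $b_N(\bar\Phi^{-1}(u/N)-b_N)\to-\log u$ locally uniformly on $(0,\infty)$. Therefore $(N\bar\Phi(\hat x_j))_j$ converges in distribution to the almost surely unique solution $\hat u$ of
$$\max\Big\{\sum_j\log u_j:\ \sum_j\Pi_j(u_j)=k\Big\},\tag{11}$$
where $\Pi_j(u)$ counts the points of the $j$th process in $(0,u)$. Tail independence also gives $NR(\hat x)=\sum_jN\bar\Phi(\hat x_j)+o_P(1)$. The first claim follows, with $\Lambda_{m,k}=\sum_j\hat u_j$.

*Rescaling.* Put $\kappa=k/m$ and $a=\kappa^{1/3}\ge1$, and write $u=\kappa+a^2t$ for $t>-a$. Define
$$B_j(t)=\frac{u-\Pi_j(u)-\kappa+\Pi_j(\kappa)}a,\qquad\psi(t)=at-a^2\log(1+t/a).$$
Then $a(B_j(t)-\psi(t))=\kappa\log(u/\kappa)-\Pi_j(u)+\Pi_j(\kappa)$. So the vector $\hat t$ corresponding to $\hat u$ maximizes $\sum_j(B_j(t_j)-\psi(t_j))$ subject to the constraint in (11). Furthermore,
$$\Lambda_{m,k}-k=a\sum_jB_j(\hat t_j)+\sum_j(\kappa-\Pi_j(\kappa)).$$
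The last sum is $O_P(\sqrt k)=o_P(ma)$ because $k=o(m^4)$. It remains to show that $m^{-1}\sum_jB_j(\hat t_j)\to4\mu/3$.

*The unconstrained maximum.* For $s\in(0,2]$, let $M_j(s)=\sup_t(sB_j(t)-\psi(t))\ge0$. On compact intervals, $B_j$ converges weakly to $B$ and $\psi(t)\to t^2/2$ uniformly. For $|t|\ge1$ we have $\psi(t)\ge|t|/4$.

On each side of zero, $B_j$ is a martingale with $\mathbb EB_j(t)^4=3t^2+|t|/a^2$. For $T\ge1$, Doob's inequality gives
$$\Pr\Big\{\sup_{|t|\le T}|B_j(t)|\ge y\Big\}\le8T^2/y^4.$$
Summing over dyadic ranges, the probability that $sB_j(t)\ge\psi(t)$ for some $|t|\ge T$ is at most $C/T^2$. Consequently $\Pr\{M_j(s)>T\}\le C/T^2$ as well. Thus the $M_j(s)$ are uniformly integrable and converge in distribution to $\max_t(sB(t)-t^2/2)$. By Brownian scaling and the weak law of large numbers,
$$\frac1m\sum_jM_j(s)\to s^{4/3}\mu\qquad\text{in probability.}\tag{12}$$

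*The constraint is negligible.* We claim that
$$\frac1m\sum_j\big(B_j(\hat t_j)-\psi(\hat t_j)\big)\ge\mu-o_P(1).\tag{13}$$
Fix a finite symmetric set $\mathcal T\subset\mathbf R$ and $\zeta\in(0,1)$, and set aside $m'=\lceil\zeta m\rceil$ rows. In each other row, let $t_j$ maximize $B_j-\psi$ over $\mathcal T$. The average of these maxima tends to $\mu_{\mathcal T}=\mathbb E\max_{t\in\mathcal T}(B(t)-t^2/2)$. The average of the $t_j$ tends to zero, since the limiting maximizer is almost surely unique and has a symmetric law. Hence, over these rows,
$$\sum_j(\Pi_j(u_j)-\kappa)=a^2\sum_jt_j-a\sum_jB_j(t_j)+O_P(\sqrt k)=o_P(ma^2).$$
The budget left for the reserved rows is therefore $k'=m'\kappa+o_P(ma^2)$, which is positive with probability tending to one.

The superposition of the reserved rows is a Poisson process of rate $m'$, independent of $k'$. Give all reserved rows the same value $u$, namely the $(k'+1)$st point of this process. The constraint in (11) then holds. Also $u=\kappa+o_P(a^2)$, so the corresponding $t$ is $o_P(1)$. By Doob's inequality, the sum of the reserved $B_j$ is $O_P(\sqrt m)$ uniformly on $|t|\le1/2$. The reserved rows thus contribute $o_P(m)$ to the objective.

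It follows that the left side of (13) is at least $(1-\zeta)\mu_{\mathcal T}-o_P(1)$. Letting $\zeta\to0$ and letting $\mathcal T$ increase to a dense set proves (13).

*Conclusion.* We have $sB_j(\hat t_j)-\psi(\hat t_j)\le M_j(s)$ for each $j$. By (12) and (13),
$$(s-1)\,\frac1m\sum_jB_j(\hat t_j)\le(s^{4/3}-1)\mu+o_P(1).$$
Divide by $s-1$, and let $s\to1$ from above and from below. ∎

The factor $4/3$ corresponds to a known identity between the maximum of Brownian motion with parabolic drift and its location; see [11].

## 3. Numerical illustration

Theorem 12 suggests the approximation
$$R(\hat x)\approx\alpha+1.328\,\alpha^{1/3}(m/N)^{2/3},\tag{14}$$
which has no fitted parameter. Table 1 compares it, for $m=50$, with all of the average risks reported for $\alpha>0$ in the transportation experiments of [15, Tables 5 and 7]. We have not run new experiments.

**Table 1.** *Formula (14) and the average solution risks reported in [15].*

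| $\alpha$ | $N$ | Formula (14) | Low variance | High variance |
|---|---|---|---|---|
| 0.030 | 5000 | 0.049 | 0.049 | 0.050 |
| | 7500 | 0.045 | 0.045 | 0.046 |
| | 10000 | 0.042 | 0.042 | 0.043 |
| 0.033 | 5000 | 0.053 | 0.052 | 0.053 |
| | 7500 | 0.048 | 0.048 | 0.049 |
| | 10000 | 0.045 | 0.045 | 0.046 |
| 0.036 | 5000 | 0.056 | 0.055 | 0.057 |
| | 7500 | 0.052 | 0.052 | 0.053 |
| | 10000 | 0.049 | 0.049 | 0.050 |

All eighteen values agree with (14) to within one unit in the last reported digit. This agreement is not a consequence of Theorem 12. The instances have capacities and unequal costs, and $k/m$ lies only between $3$ and $7.2$. In addition, the sample sizes span too short a range to identify an exponent. The comparison does suggest that (14) is a useful first guess for $\alpha$, to be followed by the a posteriori check recommended in [15].

## 4. Concluding remarks

For jointly convex probabilistic constraints with normal data and $\epsilon\le1/10$, the number of variables enters the required sample size through $(\epsilon-\alpha)^{-3/2}$, and this exponent is optimal. The reason is inequality (3), which forces decisions of similar cost and nearly least risk to fail on nearly the same scenarios. The optimizer then has little room to exploit the sample.

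The guarantee concerns the optimal solution selected by our tie-breaking rule, whereas the results of [15] cover every feasible point of the sample problem. Our universal constant is also too large for direct use. It remains open whether the constant of Theorem 12 is asymptotically the worst possible under Assumption 1. It would also be of interest to know whether (1) holds for several constraint rows with normally distributed coefficients, where joint convexity fails.
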